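\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Soft-IntroVAE Always Has an Equilibrium:\\ Characterizing What the Introspective Game Can Generate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Soft-IntroVAE of Daniel and Tamar trains a variational autoencoder through a game between its encoder and its decoder. The existing theory exhibits a Nash equilibrium of this game under a closeness assumption on the generated distribution. On $n$-dimensional product data, that assumption fails unless the adversarial weight $\gamma$ is $O(1/n)$. We remove it. With any atomless latent prior, such as the Gaussian, the game has a pure equilibrium for every discrete data distribution of finite entropy and all positive hyper-parameters. We also give an explicit necessary and sufficient condition for a distribution to be generated at equilibrium. From this condition we obtain a formula, with an explicit error term, for the distance between the data and the best equilibrium. On non-uniform product data, this distance tends to zero if and only if $\gamma=o(1/\sqrt n)$, and we compute its limit throughout the critical window.
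\end{abstract}

\section{Introduction}

Variational autoencoders (VAEs, \cite{vae}) provide amortized inference, and generative adversarial networks (GANs, \cite{gan}) provide sharp samples. Introspective models \cite{intro} seek both by letting the encoder play the role of the discriminator. In Soft-IntroVAE \cite{dt}, the encoder scores each sample by its evidence lower bound (ELBO). It raises the score of real samples and lowers that of generated ones. The decoder raises both scores, with a weight $\gamma$ on the second.

The main theorem of Daniel and Tamar \cite{dt} concerns a distribution $r$ that minimizes $KL(p_{data}\|r)+\gamma H(r)$. A decoder generating $r$, paired with its true posterior, is a Nash equilibrium provided that $r$ is pointwise below a fixed power of $p_{data}$. This assumption is verified for a sufficiently small $\gamma$ that depends on the data, whereas the experiments use $\gamma=1$. Three questions remain. Does an equilibrium exist when the assumption fails? Which other equilibria are there? How close to the data can they be?

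We answer these questions in the non-parametric, discrete setting of \cite{dt}. The main idea is to keep a term that the earlier proof discards. When the decoder deviates and the encoder stays fixed, the encoder no longer matches the posterior, and the decoder pays for the mismatch. This cost is enough to sustain many equilibria when the decoder is deterministic. Conversely, the deviations that threaten a deterministic decoder can be imitated from any other decoder. The two observations lead to the same inequality.

Our contributions are: (1) an equilibrium theorem with no closeness assumption, which recovers the equilibrium distribution of \cite{dt} whenever that assumption holds; (2) an exact description of all distributions generated at equilibrium; (3) the corresponding description for everywhere-positive decoders, and a converse to the theorem of \cite{dt}; (4) a formula for the distance from the data to the best equilibrium, which for product data extends the range of $\gamma$ with accurate equilibria from order $1/n$ to the optimal order $1/\sqrt n$.

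\section{Related Work}

Non-parametric equilibrium analysis of adversarial models begins with \cite{gan}, and was applied to a simplified IntroVAE objective in \cite{intro}. Existence of a pure equilibrium is not automatic in adversarial training: Farnia and Ozdaglar \cite{fo} give GAN problems that have none. Flach et al.\ \cite{flach} obtain a unique equilibrium for a different encoder--decoder game through concavity, a property that the Soft-IntroVAE decoder objective lacks in general.

The work closest to ours, after \cite{dt}, is that of Athanasiadis, Lindsten and Felsberg \cite{alf}. They correct the treatment of points outside the data support, and extend the equilibrium theorem to a learned prior under the same kind of closeness assumption. They also compute the encoder's best response without the assumption \cite[Proposition~1]{alf}, building on a lemma of \cite{dt}. Our Lemma~\ref{lem:enc} is that computation, with a check that the optimum is attained. The new part of our analysis concerns the decoder. Table~\ref{tab:comp} compares the results for a fixed prior.

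Two ingredients have earlier roots. Minimizing cross-entropy plus entropy, and the associated stationarity equation, appear in Brand's entropic estimator \cite{brand}. The contrast between decoders that ignore the latent variable and decoders that are determined by it is central to Alemi et al.\ \cite{alemi}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||c|c|}
\hline
 & \cite{dt,alf} & This work\\ \hline
Existence of an equilibrium & $\alpha\ge1$, closeness assumption & all $\alpha,\gamma>0$\\
Condition on the generated distribution & sufficient & necessary and sufficient\\
Accurate equilibria on non-uniform product data & assumption needs $\gamma=O(1/n)$ & exist iff $\gamma=o(1/\sqrt n)$\\ \hline
\end{tabular}
\caption{Equilibrium results for Soft-IntroVAE. Both entries of the last row follow from Corollary~\ref{cor:prod}.}
\label{tab:comp}
\end{table}

\section{Background}

The data distribution $p=p_{data}$ lives on a finite or countable set. It has support $S$, largest probability $p_{\max}$, and entropy $H(p)<\infty$; without the last condition the objectives below are identically $-\infty$. The latent prior $\pi$ is a fixed atomless distribution on a Euclidean space, for example the Gaussian used in \cite{dt}. Logarithms are natural, $\log^+=\max(\log,0)$, and $0\cdot\infty=0$. Total variation distance, with values in $[0,1]$, is denoted $TV$.

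\paragraph{Evidence lower bound.}
A decoder is any conditional distribution $d(x|z)$. Its \emph{output} is the distribution $r_x=\E_\pi[d(x|z)]$. When $r_x>0$, its posterior is $P_x(\dd z)=d(x|z)\pi(\dd z)/r_x$. An encoder is any family $q=(q_x)$ of latent distributions. The ELBO is
\begin{equation}\label{eq:elbo}
W_x=\E_{q_x}[\log d(x|z)]-KL(q_x\|\pi)=\log r_x-KL(q_x\|P_x),
\end{equation}
and equals $-\infty$ when $r_x=0$.

\paragraph{Soft-IntroVAE.}
Given $\alpha,\gamma>0$, the encoder and the decoder respectively maximize
\begin{equation}\label{eq:game}
L_q(q,d)=\sum_x\Big(p_xW_x-\frac{r_x}{\alpha}e^{\alpha W_x}\Big),\qquad
L_d(q,d)=\sum_x(p_x+\gamma r_x)W_x .
\end{equation}
By an \emph{equilibrium} we mean a pure Nash equilibrium of \eqref{eq:game} at which both payoffs are finite. It is \emph{exact} if $q_x=P_x$ for all $x\in S$. Put
\[
F(r)=KL(p\|r)+\gamma H(r),\qquad c_x=p_x^{1/(\alpha+1)},\qquad \rho=p_{\max}^{\alpha/(\alpha+1)},
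\]
so that $p_x\le\rho c_x\le c_x$. The theorem of \cite{dt}, as amended in \cite{alf}, reads as follows for $\alpha\ge1$. \emph{If $r$ minimizes $F$ and $r\le c$ pointwise, then any decoder with output $r$, paired with its posterior, is an equilibrium.} We call the requirement that the minimizer satisfy $r\le c$ the \emph{closeness assumption}.

\section{Equilibria of Soft-IntroVAE}

We first describe the equilibria and then measure their distance from the data. All proofs are in the appendix.

\subsection{Analysis}

We replace the closeness assumption by a penalty. For distributions $r$ on $S$, define
\begin{equation}\label{eq:J}
J(r)=KL(p\|r)+\gamma H(r)+\gamma\Big(1+\frac1\alpha\Big)\sum_{x\in S}\int_0^{r_x}\log^+\frac{u}{c_x}\,\dd u .
\end{equation}

\begin{theorem}[Existence]\label{thm:exist}
For all $\alpha,\gamma>0$, the function $J$ has a minimizer, and every minimizer is the output of an equilibrium. Any minimizer of $F$ that satisfies the closeness assumption also minimizes $J$, and its equilibria are exact.
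\end{theorem}

Theorem~\ref{thm:exist} rests on a description of all equilibrium outputs. Call $r$ \emph{admissible} if its support is $S$ and $KL(p\|r)<\infty$. For such $r$ and $x\in S$, set
\begin{equation}\label{eq:wlt}
w_x=\log r_x-\Big(1+\frac1\alpha\Big)\log^+\frac{r_x}{c_x},\qquad
\ell_x=\max_{y\in S}w_y-w_x,\qquad t_x=\frac{p_x}{\gamma r_x}.
\end{equation}
The maximum is attained because $w_y\le\log r_y$. Finally, for $t>0$ let
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\inf_{0<a<1}\frac{(t+a)\log(1/a)}{1-a}.
\end{equation}
We have $t<\Lambda(t)\le 1+t$, with $\Lambda(t)=1+t$ for $t\ge1$ (Lemma~\ref{lem:Lambda}). Our main result is the following.

\begin{theorem}[Characterization]\label{thm:char}
Let $\alpha,\gamma>0$. A distribution $r$ is the output of an equilibrium if and only if it is admissible and
\begin{equation}\label{eq:cond}
\ell_x\le\Lambda(t_x)\quad\text{for all }x\in S,\qquad\text{with strict inequality whenever }r_x>c_x .
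\end{equation}
The decoder can then be chosen deterministic. At every equilibrium with output $r$, we have $W_x=w_x$ on $S$.
\end{theorem}

In particular, an equilibrium is exact if and only if $r\le c$. Moreover, since $\log^+u\le u/e$ and $p_x\le\rho c_x$, \emph{every} equilibrium satisfies
\[
\sum_{x\in S}p_x\,KL(q_x\|P_x)\le(1+1/\alpha)\,\rho/e .
\]
Thus inference on real data is nearly exact on average, for any $\gamma$, when $p_{\max}$ is small.

Call a decoder \emph{positive} if $d(x|z)>0$ for all $x\in S$ and all $z$. The next result treats such decoders, and identifies what is special about the equilibrium of \cite{dt}.

\begin{theorem}[Positive and arbitrary decoders]\label{thm:pos}
Let $\alpha,\gamma>0$ and let $r$ be a distribution.
\begin{enumerate}
\item[(a)] Some positive decoder with output $r$ belongs to an equilibrium if and only if $r$ is admissible, $r\le c$, and $p_x/r_x+\gamma\log r_x$ is constant on $S$.
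\item[(b)] Every decoder with output $r$ belongs to an equilibrium if and only if $r$ minimizes $F$ and $r\le c$.
\end{enumerate}
\end{theorem}

The ``if'' half of (b) is the theorem of \cite{dt}. Part (a) shows that every stationary point of $F$ below $c$ yields an equilibrium, even one that is not a local minimum. Theorem~\ref{thm:char} also has the following consequences.

\begin{corollary}\label{cor:ex}
\begin{enumerate}
\item[(a)] The data distribution itself is an equilibrium output if and only if $p_{\max}/p_x\le e^{\Lambda(1/\gamma)}$ on $S$. For $\gamma=1$, the bound is $e^2$.
\item[(b)] If $p_{\max}\le2-\zeta(\alpha+1)$, where $\zeta$ is the Riemann zeta function, an exact equilibrium exists for every $\gamma>0$. For $\alpha=2$, it suffices that $p_{\max}\le0.79$.
\item[(c)] For $p=(0.99,0.01)$, $\alpha=2$ and $\gamma=1$, no equilibrium is exact, and none has a positive decoder.
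\item[(d)] For every $y\in S$, the point mass at $y$ is a limit in total variation of equilibrium outputs.
\end{enumerate}
\end{corollary}

By (c), an unconditional existence theorem must allow inexact encoders and decoders with zeros. By (d), equilibrium alone does not exclude mode collapse. We therefore ask when a \emph{good} equilibrium exists.

\subsection{Distance from the Data}

Let $D_\gamma(p)$ be the infimum of $TV(p,r)$ over equilibrium outputs $r$. Put $\omega(u)=1/\max(1,u)$ for $u\ge0$ and $\omega(u)=0$ for $u<0$, and define
\[
\Omega_\gamma(p)=\sup_{m\in\mathbb R}\ \sum_{x\in S}p_x\,\omega\big(\gamma(m-\log p_x)\big).
\]

\begin{theorem}[The best equilibrium]\label{thm:dist}
Let $\alpha>0$, $0<\gamma\le1$, and $\varepsilon=\gamma\big(3+2\log(1/\gamma)\big)+(1+1/\alpha)\rho$. Then
\[
\big|D_\gamma(p)-(1-\Omega_\gamma(p))\big|\le\varepsilon .
\]
If $\Omega_\gamma(p)>\varepsilon$, some exact equilibrium has $TV(p,r)\le1-\Omega_\gamma(p)+\varepsilon$.
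\end{theorem}

Taking $m=-H(p)+1/(2\gamma)$ and applying Chebyshev's inequality gives $D_\gamma(p)\le4\gamma^2\,\mathrm{Var}_p(\log p_x)+\varepsilon$. The best equilibrium is thus governed by the fluctuations of the log-likelihood, which in high dimension can be much smaller than its mean.

\begin{corollary}[Sharp thresholds]\label{cor:prod}
Fix $\alpha>0$ and a distribution $\mu$ on a finite alphabet with $\sigma^2=\mathrm{Var}_\mu(\log\mu)>0$. Let $p=\mu^{\otimes n}$, $\gamma=\gamma_n\in(0,1]$, and $n\to\infty$.
\begin{enumerate}
\item[(a)] If $n\gamma\to0$, then eventually every minimizer of $F$ satisfies the closeness assumption. If $n\gamma\to\infty$, then eventually none does, and $TV(p,r)\to1$ uniformly over equilibria with positive decoders.
\item[(b)] If $\gamma\sigma\sqrt n\to\kappa\in(0,\infty)$, then
\[
D_\gamma(p)\longrightarrow1-\sup_{u\in\mathbb R}\E\,[\omega(u+\kappa G)]\in(0,1),\qquad G\sim\mathcal N(0,1).
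\]
If $\gamma\sqrt n\to0$, there are exact equilibria with $TV(p,r)\to0$. If $\gamma\sqrt n\to\infty$, then $D_\gamma(p)\to1$.
\end{enumerate}
\end{corollary}

For $1/n\ll\gamma\ll1/\sqrt n$, the earlier theorem does not apply, and yet there are equilibria with exact inference and asymptotically perfect samples. Beyond $1/\sqrt n$, every equilibrium output is asymptotically singular to the data.

We close with a remark on discreteness. An extension to continuous data is suggested in \cite{dt}, but it is impossible without restricting the decoder.

\begin{proposition}\label{prop:cont}
Let $p$ be a density on $\mathbb R^n$, let $d(\cdot|z)$ range over all densities, and let $\gamma>0$. Replace the sums in \eqref{eq:game} by integrals, with $W_x=-\infty$ when $KL(q_x\|\pi)=\infty$. If $W$ is integrable under $p$ and under the output of $d$, then $\sup_{d'}L_d(q,d')=+\infty$. Hence there is no equilibrium.
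\end{proposition}

\section{Conclusion}

On discrete data, the Soft-IntroVAE game always has an equilibrium, and a pointwise inequality determines which distributions its equilibria generate. They include nearly collapsed distributions. They also include accurate ones, well beyond the range of the closeness assumption. Our results concern the non-parametric game with a fixed prior. They do not say which equilibrium, if any, gradient training selects. That question, and the corresponding characterization for Gaussian encoders or learned priors, remain open.

\section{Appendix: Theoretical Results}

Primes denote quantities after the decoder deviates to $d'$ while the encoder stays fixed. We use the standard fact that an atomless probability space can be partitioned into measurable sets with any prescribed countable list of probabilities.

In every equilibrium that we construct, $q_x$ is a point mass for $x\notin S$. Then $KL(q_x\|\pi)=\infty$, so a deviation whose output charges such an $x$ has payoff $-\infty$. It is therefore enough to consider deviations with output supported on $S$.

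\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is nondecreasing and satisfies $t<\Lambda(t)\le1+t$, with $\Lambda(t)=1+t$ for $t\ge1$. If $\Lambda(t)<1+t$, the infimum in \eqref{eq:Lambda} is attained.
\end{lemma}
\begin{proof}
The ratio in \eqref{eq:Lambda} increases with $t$. It tends to $\infty$ as $a\to0$ and extends continuously to $a=1$ with value $1+t$, so it has a minimum on $(0,1]$. It is at least $t+a>t$, since $\log(1/a)\ge1-a$. For $t\ge1$, the inequality $\log(1/a)\ge2(1-a)/(1+a)$ bounds it below by $2(t+a)/(1+a)\ge1+t$.
\end{proof}

\begin{lemma}\label{lem:spike}
Let $P$ be atomless, $g\ge0$ and $0<\eta<1$. There is a distribution $Q\ge(1-\eta)P$ with $KL(Q\|P)=g$.
\end{lemma}
\begin{proof}
Take $Q=(1-\eta)P+\eta P(\cdot\,|B)$ with $P(B)=b\in(0,1]$. Then
\[
KL(Q\|P)=\big((1-\eta)b+\eta\big)\log(1-\eta+\eta/b)+(1-\eta)(1-b)\log(1-\eta).
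\]
This is continuous in $b$, vanishes at $b=1$, and tends to $\infty$ as $b\to0$.
\end{proof}

\begin{lemma}[cf.\ \cite{dt,alf}]\label{lem:enc}
The output of an equilibrium is admissible. If a decoder has an admissible output, then $q$ is a best response to it if and only if $W_x=w_x$ on $S$. In that case $L_q$ and $\sum_{x\in S}p_x|w_x|$ are finite.
\end{lemma}
\begin{proof}
At an equilibrium, $\sum_xp_x\log r_x\ge L_q>-\infty$, so $KL(p\|r)<\infty$. Suppose that $r_x>0=p_x$. Unless $W_x=-\infty$, the encoder gains by making $q_x$ a point mass. But $W_x=-\infty$ gives $L_d=-\infty$. Hence $r$ is admissible.

Now let $r$ be admissible. By \eqref{eq:elbo} and Lemma~\ref{lem:spike}, the values of $W_x$ available to the encoder are exactly $[-\infty,\log r_x]$, independently for each $x\in S$. The function $w\mapsto p_xw-r_xe^{\alpha w}/\alpha$ is strictly concave and peaks at $\alpha^{-1}\log(p_x/r_x)$. Its unique maximizer on that range is
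\[
\min\{\log r_x,\ \alpha^{-1}\log(p_x/r_x)\}=w_x .
\]
Finiteness follows from $0\le-w_x\le\log(1/r_x)+\alpha^{-1}\log(1/p_x)$.
\end{proof}

\subsection{Characterization and Existence}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Necessity.} Let $(q,d)$ be an equilibrium with output $r$. By Lemma~\ref{lem:enc}, $r$ is admissible and $W=w$ on $S$. Let $y$ maximize $w$. Condition \eqref{eq:cond} is clear when $\ell_x=0$, so fix $x$ with $\ell_x>0$. For a measurable function $a(z)\le1$ bounded below by a positive constant, set
\[
d'(x|z)=a(z)d(x|z),\qquad d'(y|z)=d(y|z)+(1-a(z))d(x|z),
\]
and leave the other coordinates unchanged. With $\bar a=\E_{P_x}[a]$, we have
\[
r'_x=\bar ar_x,\qquad r'_y=r_y+(1-\bar a)r_x,\qquad W'_x=w_x+\E_{q_x}[\log a],\qquad W'_y\ge w_y .
\]
The decoder therefore gains at least $\gamma r_x\Gamma(a)$, where
\[
\Gamma(a)=(t_x+\bar a)\,\E_{q_x}[\log a]+(1-\bar a)\ell_x .
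\]
So $\Gamma(a)\le0$. Constant functions $a$ give $\ell_x\le\Lambda(t_x)$.

Suppose that $r_x>c_x$ and $\ell_x=\Lambda(t_x)$. Then $w_x<\log r_x$, so $q_x\ne P_x$, and some set $B$ has $b:=P_x(B)-q_x(B)>0$. If $\Lambda(t_x)=1+t_x$, then
\[
\Gamma(1-\epsilon1_B)=\epsilon(1+t_x)b+O(\epsilon^2).
\]
Otherwise the infimum in \eqref{eq:Lambda} is attained at some $a_0\in(0,1)$, and $\Gamma(a_0)=0$. The function $a=a_0\big(1+\epsilon(P_x(B)-1_B)\big)$ has $\bar a=a_0$, and
\[
\Gamma(a)=\epsilon(t_x+a_0)b+O(\epsilon^2).
\]
In both cases, a small $\epsilon>0$ contradicts $\Gamma\le0$.

\emph{Sufficiency.} Partition the latent space into cells $C_x$, $x\in S$, with $\pi(C_x)=r_x$, and let $d(x|z)=1_{C_x}(z)$. Then $P_x=\pi(\cdot\,|C_x)$. If $r_x\le c_x$, put $q_x=P_x$ and $\eta_x=0$. If $r_x>c_x$, strictness in \eqref{eq:cond} lets us choose $\eta_x\in(0,1)$ with $\ell_x\le(1-\eta_x)\Lambda(t_x)$. Lemma~\ref{lem:spike} then gives $q_x\ge(1-\eta_x)P_x$ with $KL(q_x\|P_x)=\log r_x-w_x$. In both cases, $q_x$ is concentrated on $C_x$, we have $W_x=-KL(q_x\|\pi)=w_x$, and
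\begin{equation}\label{eq:key}
(1-a)\ell_x+(1-\eta_x)(t_x+a)\log a\le0\qquad\text{for all }a\in(0,1].
\end{equation}
By Lemma~\ref{lem:enc}, $q$ is a best response and $L_q$ is finite. Since $r_x\ell_x\le r_x(1+t_x)=r_x+p_x/\gamma$ is summable, $L_d$ is finite too.

Let $d'$ be a deviation and put $a_x=\E_{P_x}[d'(x|z)]\le1$, so that $r'_x\ge a_xr_x$. Using $\log d'\le0$ and then Jensen's inequality,
\[
W'_x=w_x+\E_{q_x}[\log d'(x|z)]\le w_x+(1-\eta_x)\log a_x .
\]
We may assume that every $a_x>0$, since otherwise the payoff is $-\infty$. Let $m=\max_yw_y$. As $W'_x-m\le0$,
\begin{align*}
L_d(q,d')-(1+\gamma)m&=\sum_{x\in S}(p_x+\gamma r'_x)(W'_x-m)\\
&\le\gamma\sum_{x\in S}r_x(t_x+a_x)\big((1-\eta_x)\log a_x-\ell_x\big)\\
&\le-\gamma\sum_{x\in S}r_x(t_x+1)\ell_x\;=\;L_d(q,d)-(1+\gamma)m,
\end{align*}
where the last inequality is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
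We have $J(p)=\gamma H(p)<\infty$. Write
\[
J(r)=\sum_{x\in S}\Big[p_x\log\frac{p_x}{r_x}-p_x+r_x+\gamma\phi_x(r_x)\Big],\qquad
\phi_x(v)=-v\log v+\Big(1+\frac1\alpha\Big)\int_0^v\log^+\frac u{c_x}\,\dd u .
\]
The summands are nonnegative and lower semicontinuous on $[0,1]$. Also,
\[
\phi_x(v)\ge-v\log v+\int_0^v\log(u/c_x)\,\dd u=v\log(1/c_x)-v .
\]
Hence $\sum_xr_x\log(1/c_x)\le1+J(r)/\gamma$. Only finitely many $c_x$ exceed any positive level, so a minimizing sequence is tight. A subsequence converges pointwise to a distribution, which is a minimizer by Fatou's lemma.

Any minimizer $r$ is admissible. The partial derivative of \eqref{eq:J} in $r_x$ is $-\gamma(t_x+w_x+1)$. Transferring a small mass between two points shows that $t_x+w_x$ is constant on $S$. If $y$ maximizes $w$, then
\[
\ell_x=t_x-t_y<t_x<\Lambda(t_x),
\]
and Theorem~\ref{thm:char} applies. The last claim holds because $J\ge F$, with equality when $r\le c$.
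\end{proof}

\subsection{Positive and Arbitrary Decoders}

\begin{proof}[Proof of Theorem~\ref{thm:pos}(a)]
\emph{Necessity.} By Lemma~\ref{lem:enc}, $r$ is admissible and $W=w$ on $S$, so $h_x=\dd q_x/\dd P_x$ exists. Some $y\in S$ has $r_y\le p_y\le c_y$, and then $h_y=1$. Fix $x\in S\setminus\{y\}$ and a measurable set $B$, and let $f(z)=1_B(z)\min\{d(x|z),d(y|z)\}$. For $|\epsilon|<1/2$, add $\epsilon f$ to $d(x|\cdot)$ and subtract it from $d(y|\cdot)$. The relative changes are bounded, so we may differentiate $L_d$ under the integral at $\epsilon=0$. This gives
\[
0=\gamma\int f\,\big[(1+t_x)h_x+w_x-(1+t_y)-w_y\big]\,\dd\pi .
\]
As $B$ is arbitrary and $d$ is positive, the bracket vanishes $\pi$-almost everywhere. So $h_x$ is constant, and hence equals $1$. It follows that $w_x=\log r_x$, that $r_x\le c_x$, and that $t_x+\log r_x=t_y+\log r_y$.

\emph{Sufficiency.} We soften the deterministic decoder. All sums below are over $S$. Since $t_x+\log r_x$ is constant, the set $A=\{x:t_x<3\}$ is finite and $\tau=\min\{1,\inf_xt_x\}$ is positive. Also $H(r)<\infty$, because $\sum_xr_xt_x=1/\gamma$. Take cells with $\pi(C_y)=r_y$ and a small $\epsilon>0$. For $z\in C_y$, put
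\[
d(x|z)=\epsilon r_x^2r_y\quad(x\ne y),\qquad d(y|z)=1-\epsilon r_y\sum_{x\ne y}r_x^2\ge1-\epsilon .
\]
For $x\neq y$, the joint mass of $\{x\}\times C_y$ is $\epsilon r_x^2r_y^2$. This is symmetric in $x$ and $y$, so the output is $r$. Let $q_x=P_x$. This is a best response because $r\le c$, and both payoffs are finite. From $P_x(C_y)=\epsilon r_xr_y^2$ and $\log(1/u)\le u^{-1/2}$, we get
\[
-\E_{P_x}[\log d(x|z)]\le-\log(1-\epsilon)+\sqrt\epsilon\sum_{y\ne x}r_y^{3/2}\le\bar\delta:=\sqrt\epsilon-\log(1-\epsilon).
\]
Take $\epsilon$ small enough that $\bar\delta\le1$.

Let $d'$ be a deviation with finite payoff, and let $\gamma\Delta$ be its gain. Define
\[
s_x=r'_x/r_x,\qquad \delta_x=W'_x-\log r_x=\E_{P_x}\Big[\log\frac{d'(x|z)}{d(x|z)}\Big],\qquad g_x=s_x-1-\delta_x .
\]
Then $\delta_x\le\min\{\bar\delta,\log s_x\}$ and $g_x\ge0$. The series below converge absolutely, because $|\log r_x|\le|W'_x|+1$, $|\delta_x|\le2|W'_x|+1$ and $r_x\le p_x/(\gamma\tau)$. The number $K=\sum_xr_xg_x=-\sum_xr_x\delta_x$ equals $KL(d\pi\|d'\pi)$, where $d\pi$ and $d'\pi$ denote the two joint laws of $(x,z)$. Since $t_x+\log r_x$ is constant and $\sum_xr_x(s_x-1)=0$,
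\begin{equation}\label{eq:gain}
\Delta=\sum_xr_x\big[(t_x+s_x)\delta_x+(s_x-1)\log r_x\big]=\sum_xr_x(s_x\delta_x-t_xg_x)\le\bar\delta-\tau K .
\end{equation}
We may thus assume that $K<\bar\delta/\tau$.

The function $e^\delta(3-\delta)-3-2\delta$ is convex on $\delta\le1$ and vanishes, with its derivative, at $0$. It is therefore nonnegative there. Together with $s_x\ge e^{\delta_x}$, this gives $s_x\delta_x-s_x+1\le2g_x$. Since $\delta_x\le s_x-1$, we also have $s_x\delta_x-s_x+1\le(s_x-1)^2$. Subtract $\sum_xr_x(s_x-1)=0$ from the second sum in \eqref{eq:gain}. Using the first bound off $A$ and the second on $A$, we obtain
\begin{equation}\label{eq:gain2}
\Delta\le\sum_{x\in A}\frac{(r'_x-r_x)^2}{r_x}-\tau K .
\end{equation}
Let $O=\{(x,z):z\notin C_x\}$, which has joint probability at most $\epsilon$ under $d$. Both decoders sum to one at each $z$, so
\[
r'_x-r_x=\int_{C_x^c}(d'-d)(x|z)\,\dd\pi-\sum_{y\ne x}\int_{C_x}(d'-d)(y|z)\,\dd\pi .
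\]
Take norms with respect to counting measure times $\pi$. The Cauchy--Schwarz inequality and the Hellinger bound $\|\sqrt{d'}-\sqrt d\|_2^2\le K$ give
\[
|r'_x-r_x|\le\|(d'-d)1_O\|_1\le\|\sqrt{d'}-\sqrt d\|_2\,\|(\sqrt{d'}+\sqrt d)1_O\|_2\le\sqrt K\,(2\sqrt\epsilon+\sqrt K).
\]
By \eqref{eq:gain2},
\[
\Delta\le K\Big[\Big(2\sqrt\epsilon+\sqrt{\bar\delta/\tau}\Big)^2\sum_{x\in A}\frac1{r_x}-\tau\Big].
\]
The bracket does not depend on $d'$ and is negative for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}(b)]
For ``if'' we follow \cite{dt}. The posterior encoder is a best response by Lemma~\ref{lem:enc}, and $W'_x\le\log r'_x$ gives
\[
L_d(q,d')\le-H(p)-F(r')\le-H(p)-F(r)=L_d(q,d).
\]
Conversely, suppose that the constant decoder $d(x|z)=r_x$ belongs to an equilibrium. Then $r$ is admissible, so $d$ is positive. By (a), $r\le c$, and hence $q_x=P_x=\pi$ on $S$. A constant deviation $r'$ supported on $S$ earns $-H(p)-F(r')$, so $r$ minimizes $F$ among distributions on $S$. It then minimizes $F$ among all distributions. Indeed, if $F(r')<\infty$ and $r'$ has mass outside $S$, moving all that mass to one point of $S$ strictly lowers $KL(p\|r')$ and does not raise $H(r')$.
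\end{proof}

\subsection{Constructing Equilibria}

Enumerate $S$ so that $p_1\ge p_2\ge\cdots$.

\begin{lemma}\label{lem:flat}
Suppose that $k^{\alpha+1}p_k\ge1$. For $i>k$, let $0<r_i\le p_i$ satisfy $\gamma\log\frac1{kr_i}\le p_i/r_i$, and assume that $\sum_{i>k}p_i\log(p_i/r_i)<\infty$. Put $r_1=\dots=r_k=(1-\sum_{i>k}r_i)/k$. Then $r$ is the output of an exact equilibrium, and $r_k\ge p_k$.
\end{lemma}
\begin{proof}
We have $p_k\le(p_1+\dots+p_k)/k\le r_k\le1/k\le c_k$. So $r$ is admissible, $r\le c$, and $r_k=\max_ir_i$. For $i\le k$, $\ell_i=0$. For $i>k$, $\ell_i=\log(r_k/r_i)\le t_i<\Lambda(t_i)$. Apply Theorem~\ref{thm:char}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
(a) For $r=p$, we have $r\le c$, $t_x=1/\gamma$ and $\ell_x=\log(p_{\max}/p_x)$.

(b) Some $k$ has $k^{\alpha+1}p_k\ge1$, since otherwise $1=\sum_ip_i<p_{\max}+\zeta(\alpha+1)-1$. Apply Lemma~\ref{lem:flat} with $r_i=p_i^2/(1+\gamma)^2$. Its hypotheses hold because $\gamma r_i\log(1/r_i)\le\gamma\sqrt{r_i}\le p_i$ and $H(p)<\infty$.

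(c) Suppose that an equilibrium output $r=(1-u,u)$ satisfies $r\le c$. Then $1/300\le u\le0.22$. Condition \eqref{eq:cond} at the second point requires
\[
f(u):=\log\frac{1-u}u-1-\frac{0.01}u\le0 .
\]
Since $u^2f'(u)=0.01-u/(1-u)$, the function $f$ first increases and then decreases. Its values at the endpoints are $\log299-4>0$ and $\log(39/11)-23/22>0$, a contradiction. The claim about positive decoders follows from Theorem~\ref{thm:pos}(a).

(d) Put $r_x=\epsilon p_x^2$ for $x\ne y$, and give the remaining mass to $y$. This distribution is admissible. As $\epsilon\to0$, we have $w_y\to\alpha^{-1}\log p_y$, while $w_x\le\log\epsilon$ for $x\ne y$. So $\ell_y=0$ for small $\epsilon$. For $x\ne y$, we have $r_x\le c_x$ and $\ell_x\le\log(1/r_x)\le r_x^{-1/2}\le t_x$ as soon as $\gamma\sqrt\epsilon\le1$. Hence \eqref{eq:cond} holds.
\end{proof}

\subsection{Distance from the Data}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
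Write $\lambda=\log(1/\gamma)\ge0$, and recall that $1-TV(p,r)=\sum_x\min\{p_x,r_x\}$.

\emph{Lower bound on the distance.} Let $r$ be an equilibrium output, $m=\max_xw_x$, and $\theta_x=\min\{1,r_x/p_x\}$. We bound $\sum_xp_x\theta_x$. The points with $r_x>c_x$ contribute at most $\rho$, since $p_x\le\rho r_x$ there. The points with $r_x>p_x/\gamma$ contribute at most $\gamma$, and so do the points with $r_x<\gamma p_x$.

For each remaining $x$, we have $w_x=\log r_x$ and $|\log r_x-\log p_x|\le\lambda$. Hence $u_x=\gamma(m+\lambda-\log p_x)$ satisfies
\[
0\le u_x\le\gamma\ell_x+2\gamma\lambda\le p_x/r_x+\gamma(1+2\lambda),
\]
by \eqref{eq:cond} and $\Lambda(t)\le1+t$. Multiplying by $\theta_x$ gives $\theta_xu_x\le1+\gamma(1+2\lambda)$. Treating $u_x\le1$ and $u_x>1$ separately, we find $\theta_x\le\omega(u_x)+\gamma(1+2\lambda)$. Summing all contributions,
\[
1-TV(p,r)\le\Omega_\gamma(p)+\gamma(3+2\lambda)+\rho\le\Omega_\gamma(p)+\varepsilon .
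\]

\emph{Upper bound on the distance.} If $\Omega_\gamma(p)\le\varepsilon$, the bound follows from $D_\gamma(p)\le1$, which holds by Theorem~\ref{thm:exist}. Otherwise choose $m$ such that $u_i=\gamma(m-\log p_i)$ satisfies $\sum_ip_i\omega(u_i)>\Omega_\gamma(p)-\gamma$. Only the indices in $I=\{i:p_i\le e^m\}$ contribute to this sum. Call $i\in I$ \emph{good} if $i\ge\gamma e^{-m}$ and $i^{\alpha+1}p_i\ge1$. The other indices in $I$ have total $p$-mass at most
\[
\gamma+\int_0^\infty\min\{p_{\max},s^{-\alpha-1}\}\,\dd s=\gamma+(1+1/\alpha)\rho=:\nu .
\]
Since $\Omega_\gamma(p)-\gamma>\nu$, a good index exists. Let $k$ be the smallest one. Then $\sum_{i\ge k}p_i\omega(u_i)\ge\Omega_\gamma(p)-\gamma-\nu$.

Put $b=\gamma(1+\lambda)\le1$. For $i>k$, let $U_i=\max\{1,u_i\}=1/\omega(u_i)$ and $r_i=p_i/((1+b)U_i)$. Using $1/k\le e^m/\gamma$ and $\log(2U_i)\le U_i$, we get
\[
\gamma\log\frac1{kr_i}\le u_i+\gamma\lambda+\gamma\log(2U_i)\le(1+b)U_i=\frac{p_i}{r_i}.
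\]
Also $\sum_{i>k}p_i\log(p_i/r_i)\le\sum_{i>k}p_iU_i<\infty$, because $H(p)<\infty$. Lemma~\ref{lem:flat} now gives an exact equilibrium with
\[
1-TV(p,r)\ge p_k+\sum_{i>k}r_i\ge\frac{\Omega_\gamma(p)-\gamma-\nu}{1+b}\ge\Omega_\gamma(p)-\gamma-\nu-b\ge\Omega_\gamma(p)-\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prod}]
Let $h=H(\mu)$ and $h_\infty=-\log\max\mu$. Since $\sigma>0$, we have $h>h_\infty>0$. In particular, $\rho\to0$.

(a) Let $r$ minimize $F$. By the last step in the proof of Theorem~\ref{thm:pos}(b), its support is $S$, so $p_x/r_x+\gamma\log r_x$ is constant on $S$. Averaging under $r$ shows that the constant is $1-\gamma H(r)$. Moreover, $\gamma H(r)\le F(p)=\gamma nh$. Thus $p_x/r_x\ge1-\gamma nh$. If $n\gamma\to0$, this eventually exceeds $\rho$, and then $r_x\le p_x/\rho\le c_x$.

Now let $n\gamma\to\infty$. Any $r\le c$ has $F(r)\ge\gamma H(r)\ge\gamma nh_\infty/(\alpha+1)$. On the other hand, let $r'$ be the mixture of $p$, with weight $1/(n\gamma)$, and a point mass. Then
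\[
F(r')\le\log(n\gamma)+h+\gamma\log2=o(n\gamma).
\]
So eventually no minimizer satisfies $r\le c$.

Next, let $r$ be the output of an equilibrium with a positive decoder, and let $M=\max_xr_x$. By Theorem~\ref{thm:pos}(a), $t_x=t_{\min}+\log(M/r_x)$, where $0<t_{\min}\le\sum_xr_xt_x=1/\gamma$. Hence $p_x=\gamma r_xt_x\le M+\gamma M/e\le2M$ for all $x\in S$, so $M\ge p_{\max}/2$. Put $\xi=(h-h_\infty)/4$. By the law of large numbers, the set $T=\{x\in S:p_x\le p_{\max}e^{-2\xi n}\}$ has $p(T)\to1$. The points with $r_x>p_xe^{\xi n}$ have $p$-mass at most $e^{-\xi n}$. At the other points of $T$,
\[
p_x/r_x\ge\gamma\log(M/r_x)\ge\gamma(\xi n-\log2)\to\infty .
\]
Therefore $\sum_x\min\{p_x,r_x\}\to0$, uniformly in $r$.

(b) Let $\kappa_n=\gamma\sigma\sqrt n$ and $\Omega^*(\kappa)=\sup_u\E[\omega(u+\kappa G)]$. For any real random variable $Y$, we have $\E[\omega(Y)]=\int_0^1\Pr(0\le Y<1/s)\,\dd s$. Under $p$, the variable $(-\log p_x-nh)/(\sigma\sqrt n)$ converges in law to $G$, and the convergence is uniform over intervals. Hence $\Omega_\gamma(p)-\Omega^*(\kappa_n)\to0$.

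The function $\Omega^*$ is continuous on $(0,\infty)$, because $\mathcal N(0,\kappa^2)$ is continuous in total variation. Its values lie in $(0,1)$, because $u\mapsto\E[\omega(u+\kappa G)]$ is continuous, takes values in $(0,1)$, and vanishes at $\pm\infty$. Taking $u=1/2$ shows that $\Omega^*(\kappa)\to1$ as $\kappa\to0$. For $R\ge1$, the bound $\omega\le1/R+1_{[0,R]}$ gives $\Omega^*(\kappa)\le1/R+R/\kappa$, so $\Omega^*(\kappa)\to0$ as $\kappa\to\infty$.

If $\gamma\to0$, then $\varepsilon\to0$, and Theorem~\ref{thm:dist} gives all the claims. This covers bounded $\kappa_n$. If $\kappa_n\to\infty$, note that condition \eqref{eq:cond} can only become stronger as $\gamma$ grows, since $\ell_x$ does not depend on $\gamma$ and $\Lambda$ is nondecreasing. Hence $D_\gamma(p)\ge D_{\min\{\gamma,n^{-1/4}\}}(p)\to1$.
\end{proof}

\subsection{Continuous Data}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
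Since $W$ is finite $p$-almost everywhere, there is a $K<\infty$ such that $\{x:KL(q_x\|\pi)\le K\}$ has positive Lebesgue measure. Let $A$ be a subset of it with small volume $v>0$, and put $d'(x|z)=\frac12d(x|z)+\frac1{2v}1_A(x)$. Then $W'\ge W-\log2$, and $W'\ge-\log(2v)-K$ on $A$. With $r$ the output of $d$,
\[
L_d(q,d')\ge\E_p[W-\log2]+\frac\gamma2\,\E_r[W-\log2]-\frac\gamma2\big(\log(2v)+K\big).
\]
The right side tends to $+\infty$ as $v\to0$.
\end{proof}

\end{document}
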